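# Valid Reliability Bounds for Series Systems with Different Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the Lindstrom–Madden bound, a classical lower confidence bound for the reliability of a series system, is valid at every confidence level of at least 79%, for any number of components and any sample sizes. Its validity was claimed in 1974 and later refuted, which left open whether it holds at the levels used in practice. Our proof parallels an idea from unbalanced multi-task learning: keep one term per sample, each at its own sample size, and pass to the smallest sample size only at the end. This yields a new *component-wise* bound that is valid at all levels. At levels of 79% and above, it is at least as tight as the Lindstrom–Madden bound on every dataset. As a consequence, we also determine Buehler's optimal confidence limit at these levels whenever the equivalent number of successes is an integer.

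## 1 Introduction

A series system works only if all of its components work. Testing the assembled system is often expensive, so its reliability has to be certified from separate tests of the components. These tests are typically *unbalanced*: a cheap part may have been tested thousands of times and an expensive one only ten times.

The Lindstrom–Madden method (Lloyd and Lipow, 1962) treats such data as if the whole system had been tested as often as its least-tested component. It then applies the usual binomial confidence bound. Sudakov (1974) published a proof that this is valid, but Harris and Soms (1991) gave counterexamples. Their computations suggested that the claim is nevertheless true at practical confidence levels. To our knowledge, **this has remained unproved**.

In this work, we prove it, by an argument whose outline resembles that of Zakerinia and Lampert (2025). They show that treating an average over unbalanced tasks as a single Bernoulli statistic ties the analysis to the smallest sample size. Their remedy is to control a sum of per-task terms, and to derive explicit bounds from it by deterministic inequalities. We carry out two analogous steps for a product of probabilities. The difficulty is that the Lindstrom–Madden bound is sometimes exact, so neither step may lose even a constant factor.

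Our main contributions are **a proof that the Lindstrom–Madden bound is valid at all confidence levels of at least 79%**, and **a component-wise bound that improves on it**. The range includes the customary levels of 80%, 90%, 95% and 99%.

## 2 Background

**Series systems.** There are $n$ components. Component $i$ is tested $m_i\ge1$ times, and the numbers of successes $S_i\sim\mathrm{Bin}(m_i,p_i)$ are independent. The system reliability, its estimate and the smallest sample size are
$$R=\prod_{i=1}^n p_i,\qquad \widehat R=\prod_{i=1}^n\frac{S_i}{m_i},\qquad m=\min_i m_i .$$
A statistic $L$ is *valid at level $1-\delta$* if $\mathbb P(L>R)\le\delta$ for all $p_1,\dots,p_n$.

**The Lindstrom–Madden bound.** For real $\sigma\in(0,m]$, let $\mathrm{CP}_\delta(\sigma)$ be the $\delta$-quantile of $\mathrm{Beta}(\sigma,m+1-\sigma)$, and set $\mathrm{CP}_\delta(0)=0$. This function is increasing. For integer $\sigma$ it is the Clopper–Pearson bound for $\sigma$ successes in $m$ trials. The Lindstrom–Madden bound, in its incomplete-beta form, is
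$$L^{\mathrm{LM}}_\delta=\mathrm{CP}_\delta(m\widehat R).\tag{1}$$
It serves as a substitute for the optimal limit of Buehler (1957),
$$b_\delta(r)=\inf\Big\{\prod_ip_i:\ \mathbb P_p(\widehat R\ge r)>\delta\Big\},\tag{2}$$
which requires a non-convex optimization in $n$ variables. Gnedenko et al. (1999) survey these methods, as well as Pavlov's work on fiducial bounds. Our account of this older literature is from memory, and no proof below depends on it.

**Bounds for unbalanced samples.** Zakerinia and Lampert (2025) bound $\sum_i m_i\,\mathrm{kl}(\hat p_i\,|\,p_i)$, where $\hat p_i$ is the empirical frequency and $\mathrm{kl}$ is the Bernoulli divergence. They then optimize their target over the resulting set. The melding method of Fay et al. (2015) instead combines one beta distribution per sample. For a product, this adds a fictitious failure to every component.

Bounds with a single fictitious observation were proposed by Fay and Feuer (1997) for Poisson rates, by Gaffke (2005) for means, and by Fay et al. (2013) for survival curves. Gaffke's was recently proved valid by Vlassis and Thomas (2026). The Fay–Feuer upper limit, in contrast, can undercover at the usual levels (arXiv:2612.07978).

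## 3 Unbalanced series systems

We first show why the confidence level must be restricted. We then introduce the component-wise bound and compare it with (1). All proofs are in the appendix.

### 3.1 The Lindstrom–Madden bound does not hold at all levels

Assemble $m$ systems at random from the tested parts, using each part at most once. The number of working systems is $\mathrm{Bin}(m,R)$, and its conditional mean given the data is $m\widehat R$. Thus $m\widehat R$ is dominated by $\mathrm{Bin}(m,R)$ in the convex order. The method of Bentkus (2004) turns this into a comparison of tails, but it loses a factor $e$. The following variant of the Harris–Soms finding shows that a lossless comparison cannot hold everywhere.

**Proposition 3.1.** *For every $\delta\in(e^{2-e},1)$, where $e^{2-e}\approx0.488$, there is a system with two components for which $\mathbb P(L^{\mathrm{LM}}_\delta>R)>\delta$.*

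**Discussion.** Any proof for (1) must use that $\delta$ is small. We confine this assumption to a deterministic comparison, and give the probabilistic argument for a different bound that holds at every level.

### 3.2 A component-wise bound

Throughout, $E$, $E'$ and subscripted $E$'s denote independent standard exponential variables. For an outcome $s=(s_1,\dots,s_n)$ with $k=\min_is_i\ge1$, define
$$W(s)=\frac{E_0}{k}+\sum_{i=1}^nW_i,\qquad W_i=\sum_{l=s_i+1}^{m_i}\frac{E_{i,l}}{l}.\tag{3}$$
Let $L^{\mathrm{cw}}_\delta(s)$ be the $\delta$-quantile of $e^{-W(s)}$. If $k=0$, set $L^{\mathrm{cw}}_\delta(s)=0$.

**Theorem 3.2.** *For any $n$, any sample sizes, any $p_1,\dots,p_n$ and any $\delta\in(0,1)$,*
$$\mathbb P\big(L^{\mathrm{cw}}_\delta(S)>R\big)\le\delta .$$

**Discussion.** Each $W_i$ depends only on its own sample, and plays the role of the per-task term $m_i\,\mathrm{kl}$ of Zakerinia and Lampert. Indeed, for $0\le z<s_i$,
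$$\log\mathbb E e^{zW_i}\le-\int_{s_i}^{m_i}\log\Big(1-\frac zu\Big)du=\sup_{0<p\le1}\Big[-z\log p-m_i\,\mathrm{kl}\Big(\frac{s_i}{m_i}\,\Big|\,p\Big)\Big].$$
The last two expressions agree because both vanish at $z=0$ and have derivative $\log\frac{m_i-z}{s_i-z}$.

Only the single term $E_0/k$ is added to the sum, so there is no overhead per component. This rests on an exact identity. The counts $S$ have the same law as the state of *one* failure process that moves along a random lattice path (Lemma A.5). The idea of reducing a product law to chains, one coordinate at a time and using likelihood-ratio order, comes from the proof of Vlassis and Thomas (2026).

### 3.3 Validity of the Lindstrom–Madden bound

Our main result is the following.

**Theorem 3.3.** *Let $0<\delta\le0.21$. For any $n$, any sample sizes and every outcome, $L^{\mathrm{LM}}_\delta\le L^{\mathrm{cw}}_\delta$. Consequently, for all $p_1,\dots,p_n$,*
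$$\mathbb P\big(L^{\mathrm{LM}}_\delta>R\big)\le\delta .$$

**Corollary 3.4.** *For $0<\delta\le0.21$ and $r\in(0,1]$,*
$$\mathrm{CP}_\delta(mr)\le b_\delta(r)\le\mathrm{CP}_\delta(\lceil mr\rceil).$$
*In particular, Buehler's limit equals the Lindstrom–Madden bound whenever $mr$ is an integer.*

**Discussion.** The corollary restores Sudakov's inequality in this range of levels. At integer thresholds, the worst case puts all unreliability on the least-tested component. No valid bound that is a nondecreasing function of $\widehat R$ can improve on (1) at such points. The component-wise bound can, because it also uses *where* the failures occurred.

The comparison has three steps. We first show that the worst configuration of the rates in (3) has gaps of at least one. For such rates, a Stein identity bounds the tail by that of a beta law with the same mean. Finally, we show that the least concentrated of these beta laws is the worst.

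### 3.4 Computing the bounds

If $F$ failures were observed, $W(s)$ is a sum of $F+1$ exponential variables. Its tail is a row sum of the exponential of a bidiagonal matrix of that size. Hence $L^{\mathrm{cw}}_\delta$ can be found by bisection, with no optimization over $p_1,\dots,p_n$.

## 4 Poisson data with unbalanced exposures

Components with constant failure rates produce Poisson counts. The failure rate of the system is then a weighted sum of Poisson means, with the inverse test durations as weights.

**Corollary 4.1.** *Let $X_i\sim\mathrm{Poisson}(\xi_i)$ be independent, let $w_i>0$, and put $w=\max_iw_i$. Let $U$ be $w$ times the $(1-\delta)$-quantile of the unit-scale gamma law with shape $1+\sum_iw_iX_i/w$. For $0<\delta\le0.21$,*
$$\mathbb P\Big(U<\sum_iw_i\xi_i\Big)\le\delta .$$

**Discussion.** This is also the setting of the Fay–Feuer upper limit. The bound $U$ likewise needs only one gamma quantile, and its coverage is guaranteed.

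## 5 Numerical examples

The table shows the bounds for $\delta=0.1$. In the first three rows, the evidence for the same estimate $\widehat R=0.9$ grows. Only the component-wise bound benefits from this.

| Successes / tests | $W(s)$ | $L^{\mathrm{LM}}_\delta$ | $L^{\mathrm{cw}}_\delta$ |
|---|---|---|---|
| 10/10, 9/10 | $E_0/9+E_1/10$ | 0.66 | 0.66 |
| 10/10, 18/20 | $E_0/10+E_1/19+E_2/20$ | 0.66 | 0.69 |
| 10/10, $9j/10j$ with $j\to\infty$ | $E_0/10-\log0.9$ | 0.66 | 0.71 |
| 10/10, 10/10, 10/10 | $E_0/10$ | 0.79 | 0.79 |

In the last row, adding a fictitious failure to every component would give only 0.59.

## 6 Conclusion

We proved that the Lindstrom–Madden bound is valid at the customary confidence levels. The proof keeps the unbalanced samples separate until the last step, and this also gives a tighter bound.

Two limitations remain. We do not determine the exact level at which (1) breaks down, so the range $0.21<\delta\le e^{2-e}$ is open. We also do not cover the variant that interpolates linearly between tabulated binomial bounds.

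## A Proofs

### A.1 Auxiliary lemmas

An *exponential sum* is a variable $W=\sum_{i=1}^Nw_iE_i$ with *weights* $w_i>0$ and *rates* $\lambda_i=1/w_i$. Its density $f=f_W$ is log-concave, and it is positive and analytic on $(0,\infty)$. For $N\ge2$ it therefore has a unique mode, with $f'>0$ before the mode and $f'<0$ after it.

Convolution with a log-concave density preserves the likelihood-ratio order (Shaked and Shanthikumar, 2007, Theorem 1.C.9). Thus
$$f_{W+w'E}/f_{W+wE}\ \text{ is nondecreasing whenever } w<w'.\tag{4}$$
In particular, $\mathrm{mode}(W+wE)$ is nondecreasing in $w$.

Write $f_i=f_{W+w_iE}$. Taking Laplace transforms verifies that
$$f-f_{W+wE}=w\,f'_{W+wE},\qquad t f(t)=\sum_iw_if_i(t),\qquad \frac{\partial}{\partial w_i}\mathbb P(W>t)=f_i(t).\tag{5}$$
Perturbing the weights and locating a mode is a technique of Bock et al. (1987) and Székely and Bakirov (2003). We prove the two estimates of this kind that we need.

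**Lemma A.1.** *If $W$ has $N\ge2$ terms, then $\mathrm{mode}(W)\le\mathbb EW-\mathbb EW/N$.*

*Proof.* Let $t$ be the mode and $\pi_i=1-f_i(t)/f(t)$. Differentiating the second identity in (5) gives $f+tf'=\sum_i(f-f_i)$, so $\sum_i\pi_i=1$. The identity itself gives $\mathbb EW-t=\sum_iw_i\pi_i$. Since $f_i(t)=\mathbb Ef(t-w_iE)$ and $f$ increases up to $t$, larger weights have larger $\pi_i$. Chebyshev's sum inequality yields $\sum_iw_i\pi_i\ge\mathbb EW/N$. ∎

**Lemma A.2.** *If $W$ has weights $w_1\ge\dots\ge w_N$ with $N\ge3$, then $\mathbb P(W>\mathbb EW+\tfrac76w_3)>0.21$.*

*Proof.* Fix $x=\frac76w_3$, and regard $G=\mathbb P(W>t)$ with $t=\mathbb EW+x$ as a function of the weights. By (5),
$$\partial_{w_i}G=f_i(t)-f(t)=-w_if_i'(t),\qquad\sum_iw_i\,\partial_{w_i}G=xf(t)>0 .$$
So $t>\mathrm{mode}(W+w_iE)$ for some $i$, and by (4) this holds for the smallest weight. Shrinking the smallest weight to zero therefore does not increase $G$. We may thus assume $N=3$. Removing two more terms shows that $G\ge e^{-1-x/w_1}$.

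If $x\le w_1/2$, this gives $G\ge e^{-3/2}>0.22$. Otherwise, Lemma A.1 gives, for each $i$,
$$\mathrm{mode}(W+w_iE)\le\tfrac34(\mathbb EW+w_i)\le\mathbb EW+\tfrac12\max_hw_h<t .$$
All partial derivatives of $G$ are then positive, and they stay positive as the weights shrink. Shrinking $w_1$ and $w_2$ to $w_3$ gives
$$G\ge\mathbb P(E_1+E_2+E_3>\tfrac{25}6)=\tfrac{997}{72}e^{-25/6}>0.214.\qquad∎$$

For $\mu\in(0,1)$ and $\nu>0$, let $F_\nu$ and $f_\nu$ be the distribution function and density of $\mathrm{Beta}(\nu\mu,\nu(1-\mu))$. Differentiation verifies that
$$A_\nu(b):=\int_0^b(\mu-y)f_\nu(y)\,dy=\frac{b(1-b)}{\nu}f_\nu(b).\tag{6}$$
The next proof uses a comparison of Stein kernels, a general method described by Ley et al. (2017).

**Lemma A.3.** *Let $W$ have rates with $\lambda_{i+1}\ge\lambda_i+1$ for all $i$. Put $B=e^{-W}$ and $\mu=\mathbb EB$. For each $r\in(0,1)$ there is a $\nu\ge\lambda_1/\mu$ with $\mathbb P(B\le r)\le F_\nu(r)$.*

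*Proof.* Let $M(z)=\prod_i\lambda_i/(\lambda_i+z)$ be the Laplace transform of $f$. By partial fractions,
$$\frac{M(z)}{M(z+1)}=1+\sum_i\frac{c_i}{\lambda_i+z},\qquad c_i=\prod_{h\ne i}\Big(1+\frac1{\lambda_h-\lambda_i}\Big).$$
The gap condition gives $c_i\ge0$. At $z=0$ the left side equals $1/\mu$, so
$$\frac{M(z+1)-\mu M(z)}{z}=\mu M(z+1)\sum_i\frac{c_i}{\lambda_i(\lambda_i+z)} .$$
Let $k_i$ be the convolution on $[0,\infty)$ of $e^{-t}f(t)$ with $e^{-\lambda_it}$. Put $A(b)=\mathbb E[(\mu-B)\mathbf 1\{B\le b\}]$, so that $A(e^{-t})=\int_0^t(e^{-y}-\mu)f(y)\,dy$. Inverting the two transforms gives
$$(1-e^{-t})f(t)=\sum_ic_ik_i(t),\qquad A(e^{-t})=\mu\sum_i\frac{c_ik_i(t)}{\lambda_i}.$$

The ratio $\rho(b)=b(1-b)f_B(b)/A(b)$ at $b=e^{-t}$ is therefore an average of the numbers $\lambda_i/\mu$, with weights proportional to $c_ik_i(t)/\lambda_i$. The function $e^{-t}f(t)$ is a multiple of the density of an exponential sum. By (4), the weights shift towards smaller rates as $t$ grows. Hence $\rho$ is nondecreasing in $b$, and $\rho\ge\lambda_1/\mu$.

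Choose $\nu=\rho(r)$ and define
$$g(b)=\frac{F_\nu(\min(b,r))\,\big(1-F_\nu(\max(b,r))\big)}{A_\nu(b)} .$$
For $Y\sim F_\nu$ we have
$$\frac{A_\nu(b)}{F_\nu(b)}=\mu-\mathbb E[Y\mid Y\le b],\qquad\frac{A_\nu(b)}{1-F_\nu(b)}=\mathbb E[Y\mid Y>b]-\mu .$$
So $g$ is bounded, increases on $(0,r)$ and decreases on $(r,1)$. Differentiating $A_\nu g$ and using (6) gives, for $b\ne r$,
$$\frac{b(1-b)}\nu g'(b)+(\mu-b)g(b)=\mathbf 1\{b\le r\}-F_\nu(r).$$
Since $A(0)=A(1)=0$, integration by parts gives $\mathbb E[(\mu-B)g(B)]=-\int_0^1Ag'$. Therefore
$$\mathbb P(B\le r)-F_\nu(r)=\mathbb E\Big[B(1-B)\Big(\frac1\nu-\frac1{\rho(B)}\Big)g'(B)\Big].$$
The integrand is nonpositive on both sides of $r$. ∎

**Lemma A.4.** *Let $\delta\le e^{-3/2}$. The $\delta$-quantile of $F_\nu$ is nondecreasing in $\nu$ on the range $\nu(1-\mu)\ge1$.*

*Proof.* Let $q$ be the quantile function of $F_\nu$. It suffices to show that $\partial_\nu F_\nu(b)\le0$ at $b=q(\delta)$. Put $G(u)=A_\nu(q(u))=\int_0^u(\mu-q)$. By (6), $\nu\,\partial_\nu\log f_\nu(b)$ and $\log A_\nu(b)$ differ by a quantity that does not depend on $b$. The former has mean zero, so
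$$\nu\,\partial_\nu F_\nu(b)\big|_{b=q(\delta)}=\int_0^\delta\log G-\delta\int_0^1\log G.\tag{7}$$

We compare $G$ with $G_0(u)=-u\log u$, which satisfies $-uG_0''(u)=1$. The function $-uG''(u)=uq'(u)$ is nondecreasing, because it is the value at $b=q(u)$ of
$$\frac{F_\nu(b)}{f_\nu(b)}=b\int_0^1y^{\nu\mu-1}\Big(\frac{1-by}{1-b}\Big)^{\nu(1-\mu)-1}dy .$$
For any $c$, the function $D=G-cG_0$ is thus convex and then concave, and it vanishes at $0$ and $1$. There cannot be $u<v$ with $D(u)>0>D(v)$, since $D'$ would then take the signs $+,-,+$ in this order. It follows that $G/G_0$ is nondecreasing.

Replacing $G$ by $G_0$ therefore does not decrease the right side of (7). With $\ell=\log(1/\delta)$ and Euler's constant $\gamma$, the resulting value is
$$\delta\big(\gamma-\ell+\mathbb E\log(\ell+E)\big)\le\delta\big(\gamma-\ell+\log(1+\ell)\big).$$
This is negative for $\ell\ge\frac32$, since $\frac32-\log\frac52>0.583>\gamma$. ∎

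### A.2 The component-wise bound

A *ladder* is a sequence of rates $\alpha_0,\dots,\alpha_J$ with $\alpha_J=0$ and all other rates positive. Its process starts in state $0$ and jumps from $j$ to $j+1$ at rate $\alpha_j$.

A *merge* of two ladders $(\alpha_j)$ and $(\beta_x)$ is built as follows. Start at $(0,0)$. At the current point $(j,x)$, select a coordinate and assign its rate, $\alpha_j$ or $\beta_x$, to that point. Stop if this rate is zero. Otherwise, increase the selected coordinate by one and repeat. The result is a ladder whose states are pairs.

**Lemma A.5.** *Let $Z_1,Z_2$ be independent processes of two ladders, and let $\theta_1>0$ and $\theta_2\ge0$. The law of $(Z_1(\theta_1),Z_2(\theta_2))$ is a mixture, over merges, of the laws of the merged processes at time $\Lambda=\theta_1+\theta_2$.*

*Proof.* Put $P_j(t)=\mathbb P(Z_1(t)=j)$ and $Q_x(t)=\mathbb P(Z_2(t)=x)$, both zero for $t<0$. For $j<J$, the function $\alpha_jP_j$ is the density of an exponential sum, so $P_j$ is log-concave. Hence
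$$\frac{P_{j+1}(t)}{P_j(t)}=\alpha_j\int_0^\infty e^{-\alpha_{j+1}v}\,\frac{P_j(t-v)}{P_j(t)}\,dv$$
is nondecreasing for $t>0$. The same holds for $Q_{x+1}/Q_x$. Define
$$C_{j,x}=\int_0^\Lambda P_j(t)Q_x(\Lambda-t)\,dt,\qquad H_{j,x}=\frac1{C_{j,x}}\int_0^{\theta_1}P_j(t)Q_x(\Lambda-t)\,dt,$$
and set $H_{j,-1}=0$ and $H_{-1,x}=1$. By the monotonicity of the ratios, $H_{j,x}$ is nonincreasing in $j$ and nondecreasing in $x$.

Draw a single uniform variable $U\in[0,1)$. At $(j,x)$, select the first coordinate if $U<H_{j,x}$, and the second otherwise. By induction on $j+x$, the merge visits $(j,x)$ exactly when $H_{j,x-1}\le U<H_{j-1,x}$. The value $H_{j,x}$ splits this interval between the two selections.

Suppose a merge visits $(j,x)$. The law of its arrival time there does not depend on the order of the earlier steps. So the probability that its process is at $(j,x)$ at time $\Lambda$ depends only on the selection made at $(j,x)$. For the first and the second coordinate, respectively, it equals
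$$r_1=\begin{cases}\beta_{x-1}C_{j,x-1},&x\ge1,\\P_j(\Lambda),&x=0,\end{cases}\qquad r_2=\begin{cases}\alpha_{j-1}C_{j-1,x},&j\ge1,\\Q_x(\Lambda),&j=0.\end{cases}$$
The mixture thus gives $(j,x)$ the probability
$$(H_{j,x}-H_{j,x-1})\,r_1+(H_{j-1,x}-H_{j,x})\,r_2.\tag{8}$$

With the $P$'s evaluated at $t$, the $Q$'s at $\Lambda-t$, and terms of index $-1$ omitted, the forward equations give
$$\frac d{dt}\big[P_jQ_x\big]=\alpha_{j-1}P_{j-1}Q_x-\beta_{x-1}P_jQ_{x-1}+(\beta_x-\alpha_j)P_jQ_x .$$
Integrating over $[0,\Lambda]$ yields $(\beta_x-\alpha_j)C_{j,x}=r_1-r_2$. Integrating over $[0,\theta_1]$ then yields
$$P_j(\theta_1)Q_x(\theta_2)=r_2H_{j-1,x}-r_1H_{j,x-1}+(r_1-r_2)H_{j,x}.$$
In both steps, the boundary terms supply the cases $j=0$ and $x=0$. The last expression equals (8). ∎

*Proof of Theorem 3.2.* The cases $R\in\{0,1\}$ are trivial. Otherwise put $\theta_i=-\log p_i$ and $\Lambda=\sum_i\theta_i=-\log R$, and order the components so that $\theta_1>0$.

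The count $S_i$ is distributed as the number of survivors at time $\theta_i$ among $m_i$ standard exponential lifetimes. This is the state of a ladder with rates $m_i,\dots,1,0$. Apply Lemma A.5 repeatedly, each time conditioning on the previous merge. It shows that the law of $S$ is a mixture of laws at time $\Lambda$ of ladders of the following form. The states are $s^0=(m_1,\dots,m_n),s^1,s^2,\dots$, each step lowers one coordinate by one, and the rate at each state is the value of the selected coordinate.

Fix such a ladder. Let $j$ be the last index with $L^{\mathrm{cw}}_\delta(s^j)>R$; if there is none, no error can occur. All coordinates of $s^j$ are positive. The first $j$ holding times have exactly the rates that occur in $W_1,\dots,W_n$ for the outcome $s^j$. The next one has rate at least $\min_is_i^j$. The probability of being in one of $s^0,\dots,s^j$ at time $\Lambda$ is therefore at most
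$$\mathbb P\big(W(s^j)>\Lambda\big)=\mathbb P\big(e^{-W(s^j)}<R\big)\le\delta .$$
Averaging over the mixture completes the proof. ∎

### A.3 The Lindstrom–Madden bound

*Proof of Theorem 3.3.* If $k=\min_is_i=0$, both bounds are zero. Assume $k\ge1$, and let $\lambda_1\le\dots\le\lambda_N$ be the rates of $W(s)$. Then $\lambda_1=k\le m$, and all other rates are at least $k+1$. Choose $i^*$ with $s_{i^*}=k$. Since $m_{i^*}\ge m$, each of $k,\dots,m$ occurs as a rate. Put
$$\mu=\mathbb Ee^{-W(s)}=\frac{k}{m_{i^*}+1}\prod_{i\ne i^*}\frac{s_i+1}{m_i+1},\qquad\sigma=(m+1)\mu .$$
Comparing factor by factor gives $m\widehat R\le\sigma\le m$.

**Step 1: a constraint set.** Let $a_i=\log(1+1/\lambda_i)$. We claim that
$$\text{(a) }\sum_ia_i=\log\frac1\mu,\qquad\text{(b) }\sum_{i\in I}a_i\le\log\Big(1+\frac{|I|}\sigma\Big)\ \text{ for all }I,\qquad\text{(c) }\lambda_i\ge\lambda_1+1\ \text{ for }i\ge2 .$$
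Only (b) needs an argument. Put $v_i=(m+1)\prod_{h\ge i}\lambda_h/(\lambda_h+1)$, so that $v_1=\sigma$. Then $v_i\le\lambda_i$. For $\lambda_i\ge m$ this follows from the factor $h=i$ alone. For $\lambda_i<m$ it follows by telescoping over the rates $\lambda_i,\dots,m$. Hence $v_{i+1}=v_i(1+1/\lambda_i)\le v_i+1$. So $a_1+\dots+a_j=\log(v_{j+1}/\sigma)\le\log(1+j/\sigma)$, which gives (b).

Keep $\mu$ and $\sigma$ fixed. Conditions (a)–(c) define a compact set of vectors $a\in[0,\infty)^N$, where $a_i=0$ stands for $\lambda_i=\infty$. Choose a vector in this set that maximizes the $(1-\delta)$-quantile $\Lambda$ of $W=\sum_iE_i/\lambda_i$. Then
$$L^{\mathrm{cw}}_\delta(s)\ge e^{-\Lambda}.\tag{9}$$
From now on, $\lambda_1\le\dots\le\lambda_N$ denote the finite rates of this maximizer. By (b), $\lambda_1\ge\sigma$.

Call an index $j\le N-1$ *tight* if (b) is an equality for $I=\{1,\dots,j\}$. Comparing with (b) for $j-1$ and $j+1$ shows that
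$$j\text{ tight}\quad\Longrightarrow\quad\lambda_j\le\sigma+j-1\ \text{ and }\ \lambda_{j+1}\ge\sigma+j.\tag{10}$$

Suppose, for a contradiction, that $\lambda_{i+1}<\lambda_i+1$ for some $i$. Then $i\ge2$ by (c), and $i$ is not tight. Let $j\ge2$ be the largest index in $\{1,\dots,N-1\}$ that is not tight. We have
$$\lambda_3\le\lambda_j+1.\tag{11}$$
This is clear for $j\ge3$, and for $j=2$ it holds because then $i=2$.

**Step 2: locating a mode.** Define
$$W^*=\sum_h\frac{E_h}{\lambda_h+1},\qquad y=\frac1{\lambda_{j+1}+1},\qquad V=W^*+\frac E{\lambda_j}+yE' .$$
Let $d_h=1/\lambda_h-1/(\lambda_h+1)$, and let $\bar w$ be the average of the $N+2$ weights of $V$. Lemma A.1 gives
$$\mathrm{mode}(V)-\mathbb EW\le\frac1{\lambda_j+1}+\Big(y-\sum_{h\ne j}d_h-\bar w\Big).$$
If $N=j+1$, all weights of $V$ are at least $y$, so the bracket is nonpositive.

If $N\ge j+2$, the indices $j+1,\dots,N-1$ are tight. Put $\eta=1/(\sigma+N-1)$. By (10), $\eta\le1/(\lambda_h+1)$ for all $h\le N-1$. So all but one of the weights of $V$ are at least $\eta$, and $\bar w\ge\frac56\eta$ because $N\ge4$. Also by (10), $\sigma\le\lambda_{j+1}\le\sigma+j$, and $\lambda_h=\sigma+h-1$ for $j+2\le h\le N-1$. Consequently,
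$$\sum_{h\le j+1,\ h\ne j}d_h\ \ge\ \frac{jy}{\lambda_{j+1}}\ \ge\ \frac{(\sigma+j-\lambda_{j+1})\,y}{\sigma+j+1}=y-\frac1{\sigma+j+1},$$
$$\sum_{h=j+2}^{N-1}d_h=\frac1{\sigma+j+1}-\eta .$$
The bracket is thus at most $\eta/6\le\frac16(\lambda_j+1)^{-1}$.

In both cases, (11) gives $\mathrm{mode}(V)\le\mathbb EW+\frac76\lambda_3^{-1}$. Since $\mathbb P(W>\Lambda)=\delta\le0.21$, Lemma A.2 implies
$$\Lambda>\mathrm{mode}(V).\tag{12}$$

**Step 3: an improving perturbation.** If $\lambda_j>\lambda_1+1$, move a small amount $\varepsilon$ from $a_{j+1}$ to $a_j$. If $\lambda_j=\lambda_1+1$, additionally move $K\varepsilon$ from $a_{j+1}$ to $a_1$. Here $K$ is a constant so large that $\lambda_1$ decreases faster than $\lambda_j$. For small $\varepsilon$, this preserves (a) and (c).

For (b), sets with $|I|\ge N$ are covered by the unchanged total. By (10), a nonempty smaller set can give equality only if it is $\{1,\dots,h\}$ with $h$ tight. In the first case, such a set contains both or neither of $j$ and $j+1$. In the second case, $\lambda_2=\dots=\lambda_j$, so none of $2,\dots,j$ is tight. Neither is $1$, since $\lambda_1=\sigma$ and $\lambda_2=\sigma+1$ would make $2$ tight. So (b) is preserved in both cases.

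We now differentiate the tail at the fixed point $\Lambda$. We have $dw_h/da_h=1+w_h$. Multiplying the density of an exponential sum by $e^{-t}$ and normalizing raises each rate by one. With $w_h^*=1/(\lambda_h+1)$, the identities (5) therefore give
$$\partial_{a_h}\mathbb P(W>\Lambda)=(1+w_h)f_{W+w_hE}(\Lambda)=\mu e^\Lambda f_{W^*+w_h^*E}(\Lambda),$$
$$(\partial_{a_h}-\partial_{a_{j+1}})\,\mathbb P(W>\Lambda)=-\mu e^\Lambda\,(w_h^*-y)\,f'_{W^*+w_h^*E+yE'}(\Lambda).$$
At $\varepsilon=0$, each receiving index $h$ has $w_h^*\le1/\lambda_j$. By (4) and (12), the derivative $f'$ in the last line is strictly negative. It stays negative for small $\varepsilon$, and $w_h^*>y$ for $\varepsilon>0$. The perturbation thus strictly increases $\mathbb P(W>\Lambda)$, which contradicts the maximality of $\Lambda$.

**Step 4: conclusion.** The maximizer therefore satisfies $\lambda_{i+1}\ge\lambda_i+1$ for all $i$. Lemma A.3 gives a $\nu\ge\lambda_1/\mu\ge m+1$ with $\delta\le F_\nu(e^{-\Lambda})$. So $e^{-\Lambda}$ is at least the $\delta$-quantile of $F_\nu$. Since $(m+1)(1-\mu)\ge1$ and $0.21<e^{-3/2}$, Lemma A.4 shows that it is at least the $\delta$-quantile of $F_{m+1}$. Together with (9),
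$$L^{\mathrm{cw}}_\delta(s)\ge e^{-\Lambda}\ge\mathrm{CP}_\delta(\sigma)\ge\mathrm{CP}_\delta(m\widehat R).$$
The coverage statement follows from Theorem 3.2. ∎

### A.4 Remaining proofs

*Proof of Proposition 3.1.* Since $\log(1/\delta)<e-2$, any $t>0$ slightly below $\log(1/\delta)$ satisfies $(2+t)e^{-1-t}<\delta<e^{-t}$. Take $m_1=m\le m_2$, $p_1=e^{-t/m}$ and $p_2=e^{-1/m}$. As $m\to\infty$,
$$\mathbb P\big(\mathrm{Beta}(m-1,2)\le R\big)=R^m+mR^{m-1}(1-R)\to(2+t)e^{-1-t}.$$
Fix $m$ so large that $R<\mathrm{CP}_\delta(m-1)$. The bound then fails whenever $S_1=m$ and $S_2/m_2\ge1-1/m$. Since $p_2>1-1/m$, the probability of this event tends to $e^{-t}>\delta$ as $m_2\to\infty$. ∎

*Proof of Corollary 3.4.* If $R<\mathrm{CP}_\delta(mr)$, then $\widehat R\ge r$ implies $L^{\mathrm{LM}}_\delta>R$, which has probability at most $\delta$. This gives the lower bound. For the upper bound, give a least-tested component reliability $R$ and all others reliability one. Then $\mathbb P(\widehat R\ge r)=\mathbb P(\mathrm{Bin}(m,R)\ge\lceil mr\rceil)$, which exceeds $\delta$ for every $R>\mathrm{CP}_\delta(\lceil mr\rceil)$. ∎

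*Proof of Corollary 4.1.* Apply Theorem 3.3 with $m_i=\lceil T/w_i\rceil$ and $p_i=e^{-w_i\xi_i/T}$, so that $-T\log R=\sum_iw_i\xi_i$. Fix a vector $x$ of failure counts and let $T\to\infty$. The probability of $x$ tends to $\mathbb P(X=x)$, and $m(1-\widehat R)\to\sum_iw_ix_i/w$. The gamma limit of the beta law gives $-T\log L^{\mathrm{LM}}_\delta\to U(x)$. Hence $U(x)<\sum_iw_i\xi_i$ implies $L^{\mathrm{LM}}_\delta>R$ for all large $T$. Fatou's lemma, applied to the sum over $x$, proves the claim. ∎
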